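# Second-Order Sampling-Based Certification of Regions of Attraction under Ellipsoidal Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-order margins make it cheap to check a given Lyapunov function for a data-driven model. This study shows that the stability question itself can be settled at essentially the same cost, without a candidate function. The model is a smooth continuous-time differential inclusion of fixed dimension $n$, with nondegenerate ellipsoidal uncertainty and bounded second derivatives. Given a slack $\eta$, a deterministic algorithm returns a region from which every solution reaches a target without violating the state constraints. The region contains every state that would still reach a slightly smaller target if the uncertainty were enlarged by the factor $1+\eta$. If the model uniformly excludes equilibria outside the smaller target, the running time is $\eta^{-n/2}$ up to logarithms, whereas grid abstractions use order $\eta^{-n}$ cells. This exponent is optimal for deterministic algorithms. If equilibria are allowed, the exponent is at most $(n+1)/2$, and under the strong exponential time hypothesis no bound on finitely many higher derivatives can bring it below $n/2-3$.

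## 1 Introduction

A learned model, such as a Gaussian process (GP), consists of nominal dynamics and an error bound. With a feedback controller in place, these define a differential inclusion. The purpose of stability analysis is to find the states from which all solutions of this inclusion safely reach a target, while giving up as little robustness as possible.

Earlier approaches fall into three groups. Firstly, a candidate Lyapunov function can be verified by finitely many inequalities [1–4]. Ito and Fujimoto [1] derived margins of order $\tau^2$, where $\tau$ is the sampling interval, for GPs, neural networks, and their compositions. Thus $O(\eta^{-n/2})$ samples verify a candidate that has bounded derivatives and decreases at rate $\eta$. A failed test says nothing about the system, however, and the design theorem in [1] assumes that a suitable candidate exists in the chosen family.

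Secondly, viability algorithms, set-oriented methods, and finite abstractions need no candidate [5–7]. They succeed whenever the system tolerates an additional disturbance of size $\eta$. Their guarantees require a mesh at most proportional to $\eta$, and hence order $\eta^{-n}$ cells.

Thirdly, faster methods address other questions or special situations. Boundary tracking [8] and higher-order enclosures [9] concern finite horizons. Multilevel methods [10, 11] find an optimal trajectory quickly under nondegeneracy conditions around it. Recurrent Lyapunov functions [12] need few simulations at a fixed gap in the decay rate, but the bound diverges as the gap closes. For reachable sets estimated from independent endpoint samples, a lower bound with the full exponent $n$ is known [13].

It is therefore natural to ask whether a method can be both complete and second-order. We answer this question for ellipsoidal uncertainty. The idea is to record a dangerous trajectory only where it crosses certain hypersurfaces, called screens. On a screen, the dangerous states lie below the graph of a semiconvex function, to which a second-order margin applies. The semiconvexity bound is renewed at each crossing, so it does not deteriorate with the horizon. The contributions are the following.

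1. **Section 3:** We construct a finite certificate that is sound, and complete up to a slack $O(\tau^2)$ and a fixed buffer in the target (Theorem 2). It uses $O(\tau^{-n})$ samples if equilibria are excluded.
2. **Section 4:** We compute the certificate in time nearly linear in the number of samples, including all numerical integration (Theorem 1).
3. **Section 5:** We prove that the exponent $n/2$ is optimal under second-derivative bounds (Theorem 3). Under a standard complexity hypothesis, more smoothness cannot change this leading term (Theorem 4).

Several ingredients come from earlier work. The vertex bound is the principle behind [1, 3]. Semiconvexity underlies max-plus methods and their approximation rates [14, 15], and the quadratic cost of displacing a waypoint appears in route planning [16]. The relation between ellipsoidal velocity sets and Lorentzian metrics is developed in [17]. Our counting argument adapts Minty's parametrization [18], and our reuse of short rays follows the idea of fast line integration [19]. The lower bounds use the standard bump argument [20] and register simulation by differential equations [21].

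***Organization:*** Section 2 states the problems, Sections 3 and 4 solve them, and Section 5 gives the lower bounds. Longer proofs are in the appendices.

***Tips for readers:*** Sections 2, 3.1, and 5 contain the complexity results and can be read first.

***Notation:*** $|\cdot|$ is the Euclidean norm and $\mathbb B$ is the closed unit ball. Positive constants $C,c$ depend only on the data $n,M,b,X,T$ of Section 2. The symbol $\tilde O$ hides a fixed power of $\log(1/\eta)$.

## 2 Problem setting

### 2.1 Target systems

Let $n\ge2$. Suppose that the closed-loop dynamics satisfy $f(x,u(x))\in F_0(x)$, where

$$F_s(x):=\mu(x)+(1+s)\Sigma(x)\mathbb B,\qquad s\ge0. \tag{1}$$

Here $\mu(x)\in\mathbb R^n$ is the nominal velocity and $\Sigma(x)\in\mathbb R^{n\times n}$ describes the uncertainty. An *$s$-solution* is an absolutely continuous solution of $\dot x\in F_s(x)$.

Fix a bounded open constraint set $X$, an open target $T$, and a buffer $b>0$. Put $K:=\overline X\setminus T$, let $K_b$ be its closed $b$-neighborhood, and let $T^-:=T\setminus K_b$.

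**Assumption 1 (Regularity).** The functions $\mu$ and $\Sigma$ are smooth near $K_b$. On $K_b$, their derivatives of orders $0,1,2$ and the inverse $\Sigma^{-1}$ are bounded by $M$. The boundary $\partial X$ is a finite union of images of $[0,1]^{n-1}$ under given bi-Lipschitz $C^2$ maps.

**Assumption 2 (No equilibria away from the target).** On $K_b$, we have $|\Sigma^{-1}\mu|\ge1+1/M$.

Assumption 1 is used throughout. Assumption 2 is used only where stated.

**Remark 1 (Data-driven models).** Assumption 1 covers a GP with a smooth kernel and a smooth controller, with $\Sigma$ a multiple of its standard deviation, provided that the latter is bounded away from zero. A box of uncertainty, as in [1], can be enclosed in an ellipsoid. Our certificate is then sound for the box, but its completeness refers to the ellipsoid.

### 2.2 Main problems

**Definition 1 (Robust region of attraction).** The set $A_s(T)$ consists of all $x\in X$ from which no $s$-solution stays in $X\setminus T$ forever or reaches $\partial X$ before entering $T$.

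If $T$ is forward invariant, $A_0(T)$ is a region of attraction for practical stability in the sense of [1]. The buffer is harmless when the target is locally attractive: if all $\eta$-solutions from $T\cap X$ reach $T^-$ within $X$, then $A_\eta(T^-)=A_\eta(T)$.

We represent a region by a finite set $Z$ of dangerous points. Let $\hat A(Z)$ be the set obtained from $X$ by removing each $x\in K$ from which a $0$-solution of length at most $b$ reaches $Z\cup\partial X$. Membership in $\hat A(Z)$ is thus a local condition.

***Problem 1 (Region of attraction):*** Given $\eta>0$, compute a finite set $Z$ such that

$$A_\eta(T^-)\subseteq\hat A(Z)\subseteq A_0(T). \tag{2}$$

***Problem 2 (Single initial state):*** Given $\eta>0$ and $x\in X\setminus T$ with $\operatorname{dist}(x,\partial X)>b$, accept if $x\in A_\eta(T^-)$ and reject if $x\notin A_0(T)$.

Running time counts operations on numbers of $O(\log(1/\eta))$ bits. An evaluation of $\mu$, $\Sigma$, their first derivatives, or a boundary map counts as one operation. We write the proofs in exact arithmetic; rounding at precision $\eta^C$ is absorbed by their error terms.

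## 3 Proposed method: Second-order margins on screens

### 3.1 Summary of the solutions

**Theorem 1 (Complete certification at second-order cost).** *Suppose Assumption 1. Let $m=n$ if Assumption 2 holds, and $m=n+1$ otherwise. For all sufficiently small $\eta$, a deterministic algorithm solves Problems 1 and 2 in time $\tilde O(\eta^{-m/2})$. The set $Z$ has $\tilde O(\eta^{-(m-2)/2})$ points.*

*Proof.* See Section 4.3. ∎

**Remark 2 (Contribution of Theorem 1).** Under Assumption 2, finding the region costs as much, up to logarithms, as checking one Lyapunov function by second-order margins. No regularity of the region, hyperbolicity, or bound on the time to reach $T$ is assumed.

### 3.2 Details of the local geometry

We describe the admissible directions by linear maps $t_x:\mathbb R^m\to\mathbb R$ and $y_x:\mathbb R^m\to\mathbb R^n$. Under Assumption 2, put $a=\Sigma^{-1}\mu$, $\hat a=a/|a|$, and

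$$t_xv=\frac{\hat a\cdot\Sigma^{-1}v}{\sqrt{|a|^2-1}},\qquad y_xv=(I-\hat a\hat a^\top)\Sigma^{-1}v,\qquad \gamma_s=(1+s)\sqrt{\frac{|a|^2-1}{|a|^2-(1+s)^2}}.$$

Otherwise, append a clock in $\mathbb R/\mathbb Z$ that runs at unit speed, and replace each subset of the state space by its product with this circle. Put

$$t_x(v,v_0)=v_0,\qquad y_x(v,v_0)=\Sigma^{-1}(v-v_0\mu),\qquad\gamma_s=1+s.$$

The clock is dropped from the final set $Z$.

In both cases, for $s$ in a fixed small interval $[0,s_0]$, the positive multiples of the admissible velocities form the cone

$$\{v\ne0:\ |y_xv|\le\gamma_s(x)\,t_xv\}. \tag{3}$$

In the first case, this is because a ray meets $a+(1+s)\mathbb B$ exactly when its angle with $a$ is at most $\arcsin((1+s)/|a|)$. We have $\gamma_0=1$, $\gamma_s\le2$, and $\partial_s\gamma_s\ge1$.

Curves with velocities in (3) are called *$s$-causal*. Up to a change of time, they are exactly the $s$-solutions, whose speeds lie between $c$ and $C$. The cone (3) is the future cone of the Lorentzian metric $g_s(x)(v,v)=|y_xv|^2-\gamma_s^2(t_xv)^2$.

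**Definition 2 (Charts).** Let $\delta>0$ be a small constant. The *chart at* $o\in K_{b/2}$ has coordinates

$$(t,y)=\big(t_o(x-o),\,y_o(x-o)\big)/\delta$$

on the ball of radius $10^4$ in $\mathbb R\times Y_o$, where $Y_o$ is the range of $y_o$. We write $x\prec_sx'$ if an $s$-causal curve leads from $x$ to $x'$ within the ball of radius $10^3$.

All charts lie in $K_b$. Two overlapping charts differ by a translation, up to an affine error $O(\delta)$. For the nearby points used below, $\prec_s$ is transitive and independent of the chart (Appendix A).

**Lemma 1 (Latest departure).** *In any chart, let $x'=(t',y')$ and $y$ satisfy $|t'|\le100$, $|y|\le10$, and $1/4\le|y'-y|\le8$. There is a function $D_s(y;x')$ with the following properties.*

1. *For $|t|\le200$, we have $(t,y)\prec_sx'$ if and only if $t\le D_s(y;x')$.*
2. *The function $D_0$ differs from $t'-|y'-y|$ by $O(\delta)$ in $C^2$.*
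3. *$D_s\ge D_0+cs$.*

*Proof.* See Appendix A. ∎

### 3.3 Details of the screens

Put $d=m-2$ and $Q=[0,1]^d$. We fix a small constant $\kappa$ first and a sufficiently small $\delta$ afterwards. Neither depends on $\eta$.

**Definition 3 (Screens and exit pieces).** Take $o$ in a finite $\kappa^2\delta$-net of $K_{b/2}$, and $\nu$ in a finite $0.1$-net of the unit sphere of $Y_o$. Let $q\mapsto y(q)$ be a similarity from $Q$ onto a cube of side $\kappa$ centered at zero in $Y_o\cap\nu^\perp$. The *screen* $\Pi$ with center $o$ and normal $\nu$ consists of the points $z_\Pi(q,t)$ with chart coordinates $(t,y(q))$, where $q\in Q$ and $|t|\le60$.

Subdivide the parametrizations of $\partial X$ into *exit pieces* $z_\Pi:[0,1]^{m-1}\to\partial X$ of diameter at most $\kappa^2\delta$. Choose one point of each as its center.

**Definition 4 (Links).** Let $\Pi$ be a screen with normal $\nu$, and let $\Pi'$ be a screen or an exit piece. Let $(t_0,y_0)$ be the center of $\Pi'$ in the chart of $\Pi$. We write $\Pi\to\Pi'$ if

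$$|t_0|\le6,\qquad \tfrac12\le|y_0|\le6,\qquad|\nu\cdot y_0|\ge\tfrac14|y_0|. \tag{4}$$

If $\Pi'$ is a screen with normal $\nu'$, we also require $|\nu'\cdot y_0|\ge|y_0|/4$.

There are $O(1)$ screens, exit pieces, and links.

**Lemma 2 (Chains).** *Suppose that $x\in X\setminus A_0(T)$ and that no $0$-solution of length at most $b$ joins $x$ to $\partial X$. Then there is a chain $x\prec_0z_1\prec_0z_2\prec_0\cdots$ with $z_i\in\Pi_i$ and $\Pi_i\to\Pi_{i+1}$ that is infinite or ends on an exit piece. On screens, $z_i=z_{\Pi_i}(q_i,t_i)$ with $|t_i|\le1$. Moreover, $\Pi_1$ is a screen whose center satisfies the first two conditions of (4) in the chart at $x$.*

*Proof.* See Appendix B. ∎

To keep the coordinate $t$ bounded without creating corners, fix a piecewise polynomial $C^2$ function $\varphi$ with $\varphi'>0$ and $\varphi(t)\le t$ such that

$$\varphi(t)=t-16\ \ (t\le-5),\qquad\varphi(t)=t\ \ (|t|\le2),\qquad\varphi(t)=t-14\ \ (t\ge17).$$

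**Definition 5 (Transfer maps).** For a link $\Pi\to\Pi'$ and $|t'|\le60$, let

$$\Phi(q,q',t')=\begin{cases}\varphi\big(D_0(y(q);z_{\Pi'}(q',t'))\big)&\text{if $\Pi'$ is a screen},\\ \varphi\big(D_0(y(q);z_{\Pi'}(q'))\big)+t'&\text{if $\Pi'$ is an exit piece.}\end{cases}$$

We omit the link from the notation. By Lemma 1,

$$\|\Phi\|_{C^2}\le C,\qquad c\le\partial_{t'}\Phi\le C. \tag{5}$$

For a link between screens, (4) also gives $|D_0(y(q);z_{\Pi'}(q',t'))-t'|\le13$.

### 3.4 Second-order certificate

Let $\tau=2^{-\lambda}$ with $\lambda\in\mathbb N$. A *grid point* is a point of a parameter cube whose coordinates are multiples of $\tau$. A *height function* $v$ assigns a value in $[-20,4]$ to each grid point of each screen. On exit pieces it equals a fixed margin $\varepsilon$. For every $q\in Q$, not only for grid points, define

$$(\mathcal Tv)_\Pi(q)=\max\Big\{-20,\ \max_{\Pi\to\Pi'}\ \max_{q'\text{ grid}}\Phi(q,q',v_{\Pi'}(q'))\Big\}. \tag{6}$$

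All terms in this maximum lie in $[-49,3+\varepsilon]$.

**Definition 6 (Admissible sequences).** Given height functions $v^0,v^1,\dots$, put $w^0=4-\varepsilon$ and $w^{k+1}=\mathcal Tv^k$ on screens, and $w^k=0$ on exit pieces. The sequence is *admissible* if, at all grid points,

$$w^k+\varepsilon/2\le v^k\le w^k+\varepsilon. \tag{7}$$

**Lemma 3 (Margin independent of the horizon).** *For each link, each $q$, and each $k$, the maximum of $q'\mapsto\Phi(q,q',w^k(q'))$ over a cube of side $h$ exceeds its maximum over the vertices by at most $Ch^2$. The constant does not depend on $k$.*

*Proof.* In (6), the previous heights enter only as numbers. Thus $w^k$ is a maximum of functions whose $C^2$ norms are bounded independently of $k$. Since $\Phi$ increases in $t'$, the composition is also such a maximum. Adding $C|q'-\bar q|^2$, where $\bar q$ is the center of the cube, makes it convex. A convex function attains its maximum at a vertex. ∎

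**Theorem 2 (Soundness and completeness).** *Under Assumption 1, and with $m$ as in Theorem 1, there is a constant $C_0$ with the following property. Let $C_0\tau^2\le\varepsilon$, let $\eta=C_0\varepsilon$ be sufficiently small, and let an admissible sequence satisfy $v^{k+1}=v^k=:v$. Then*

$$Z=\{z_\Pi(q,v_\Pi(q)):\ \Pi\text{ a screen},\ q\text{ a grid point},\ v_\Pi(q)>-19\}$$

*satisfies (2).*

*Proof.* For soundness, let $x\in X\setminus A_0(T)$. If $x$ reaches $\partial X$ within length $b$, then $x\notin\hat A(Z)$. Otherwise, take the chain of Lemma 2, with $t_i=0$ on an exit piece. We show by induction on $j$ that $t_i\le w^j_{\Pi_i}(q_i)$ for all $i$.

This is clear for $j=0$ and on exit pieces. For the induction step, Lemma 3, (5), and (7) give a grid point $q'$ of $\Pi_{i+1}$ such that

$$w^{j+1}(q_i)\ge\Phi(q_i,q',v^j(q'))\ge\Phi(q_i,q_{i+1},w^j(q_{i+1}))-C\tau^2+c\varepsilon.$$

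For large $C_0$, the right side is at least $\Phi(q_i,q_{i+1},t_{i+1})$. Since $z_i\prec_0z_{i+1}$, this is at least $\varphi(t_i)=t_i$.

Now work in the chart at $x$. The function $q'\mapsto D_0(0;z_{\Pi_1}(q',w^k(q')))$ is nonnegative at $q_1$. The same vertex argument gives a grid point $q'$ with $D_0(0;z_{\Pi_1}(q',v(q')))\ge0$. Hence $v(q')\ge-13$, and $x$ reaches a point of $Z$ within length $O(\delta)\le b$.

For completeness, take $z=z_\Pi(q,v(q))\in Z$. Since $v\le\mathcal Tv+\varepsilon$, the maximum in (6) exceeds $-20$ and is attained by a link. Let $z'$ be the corresponding point on $\Pi'$. If $\Pi'$ is a screen, then $z'\in Z$, because a height at most $-18$ would give $\Phi\le-21$. Otherwise $z'\in\partial X$. In both cases,

$$v(q)\le D_0(y(q);z')+2\varepsilon\le D_\eta(y(q);z'),$$

so $z\prec_\eta z'$. Each such step lies in $K_b$ and takes time at least $c$. Repeating it gives an $\eta$-solution in $K_b$ that continues forever or reaches $\partial X$. Every $x\in X\setminus\hat A(Z)$ reaches $Z\cup\partial X$ within $K_b$, and therefore lies outside $A_\eta(T^-)$. ∎

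**Remark 3 (Number of samples).** There are $O(\tau^{-(m-2)})$ grid points on screens, and heights can be restricted to multiples of $\tau^2$. A grid point together with such a height is a *sample*. The number of samples is $O(\tau^{-m})$, as for an ordinary grid of interval $\tau$, but the slack is $O(\tau^2)$.

## 4 Solutions to Problems 1 and 2

### 4.1 Overview

Direct iteration of (6) is too slow for two reasons. Each sample has many possible successors, and each value of $\Phi$ requires the integration of a trajectory. We remove the first cost by a coarse-to-fine search that pauses as soon as it finds a successor. We remove the second by sharing pieces of trajectories.

### 4.2 Details of the algorithm

Set $\varepsilon=\lambda^3\tau^2$. For a sample $(q,t)$, put $\theta=t-\varepsilon$. For each link, define the *threshold* $\alpha(q')$ by $\Phi(q,q',\alpha(q'))=\theta$. At resolution $h$, the algorithm uses an approximation satisfying

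$$\alpha\le\hat\alpha\le\alpha+\lambda^2h^2. \tag{8}$$

**Algorithm 1.** Each grid point $q$ of each screen $\Pi$ starts at height $t=4$ and runs the following program.

1. Set $\theta=t-\varepsilon$. If $\theta\le-20$, stop permanently.
2. List the parameter cubes of all $\Pi'$ with $\Pi\to\Pi'$.
3. For $h=1,\frac12,\dots,\tau$, do the following.
   - (a) For each vertex $q'$ of a listed cube, compute $\hat\alpha(q')$ and wait until $v(q')<\hat\alpha(q')$.
   - (b) Discard every cube all of whose vertices satisfy $v(q')<\hat\alpha(q')-\lambda^4h^2$. The other cubes are *kept at resolution $h$*. If $h>\tau$, replace them by their dyadic children.
4. Decrease $t$ by $\tau^2$ and return to Step 1.

The programs run in rounds. In round $k+1$, each reads the heights $v^k$ recorded after round $k$, and runs until it must wait or stops. The algorithm ends after a round in which no height changes.

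**Lemma 4 (Correctness).** *For small $\tau$, Algorithm 1 terminates and its sequence of heights is admissible.*

*Proof.* Heights decrease in steps of $\tau^2$ and are bounded below, so the algorithm terminates. Assume (7) up to index $k$, and write $f(q')=\Phi(q,q',v^k(q'))$. These values can only decrease in later rounds. By Lemma 3 and (7), at the grid points of a cube of side $h$,

$$f\le\max_{\text{vertices}}f+C(h^2+\varepsilon). \tag{9}$$

By (5) and (8), a vertex at which the program waits has $f\ge\theta$. A vertex that it has passed has $f\le\theta+C\lambda^2h^2$. The vertices of a discarded cube have $f\le\theta-c\lambda^4h^2$, so (9) gives $f\le\theta$ at all grid points of that cube.

When Step 4 is reached, we therefore have $w^{k+1}(q)\le t-\varepsilon+C\lambda^2\tau^2$. The new height is at least $w^{k+1}(q)+\varepsilon/2$. This inequality persists as $w$ decreases, and it also holds for the initial height $4$.

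At the end of the round, the program is waiting or has stopped. In either case $w^{k+1}(q)\ge\theta$, which is the upper bound in (7). ∎

**Lemma 5 (Few cubes are kept).** *For each resolution $h$, the whole run keeps $\tilde O(\tau^{-m})$ cubes, counted separately for each sample. Moreover, the triples $(q,t,q')$ such that the sample $(q,t)$ keeps a cube containing $q'$ at resolution $h$ are covered by $\tilde O(h^{-m})$ balls of radius $h$.*

*Proof.* See Appendix C. ∎

**Lemma 6 (Shared integration).** *Requests for thresholds can be answered one at a time with accuracy (8). Suppose that, for each dyadic $H\in[\tau,1]$, the triples $(q,t,q')$ requested at resolutions $h\le H$ are covered by $\tilde O(H^{-m})$ balls of radius $H$. Then $N$ requests take total time $\tilde O(N+\tau^{-m})$.*

*Proof.* See Appendix D. ∎

### 4.3 Proof of Theorem 1

Choose the largest small dyadic $\tau$ with $C_0\lambda^3\tau^2\le\eta$. By Lemma 4 and Theorem 2, Algorithm 1 solves Problem 1, and $Z$ has $O(\tau^{-(m-2)})$ points.

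Every listed cube is a full parameter cube or a child of a kept cube. By Lemma 5, there are $\tilde O(\tau^{-m})$ requests. For $H<1$, each request at a resolution $h\le H$ lies in a cube kept at resolution $2H$, so Lemma 6 applies.

A waiting program is attached to the lowest sample above $q'$ whose height is at least $\hat\alpha(q')$. It is resumed only after that sample has been removed. Each wait therefore costs $\tilde O(1)$, and idle programs cost nothing. The total time is $\tilde O(\tau^{-m})=\tilde O(\eta^{-m/2})$.

For Problem 2, use the chart at $x$. For each $z\in Z$ in the range of Lemma 1, compute $D_0(0;z)$ within $\varepsilon$ by the direct method of Appendix A. This takes total time $\tilde O(\tau^{-(m-2)}/\varepsilon)$. Reject if some computed value is at least $-\varepsilon$. The soundness proof shows that every $x\notin A_0(T)$ is rejected. Conversely, rejection implies $x\prec_\eta z$ for some $z\in Z$, and hence $x\notin A_\eta(T^-)$. ∎

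## 5 Optimality of the second order

**Theorem 3 (Unconditional lower bound).** *For each $n\ge2$, there are $X,T,b,M$ such that every deterministic algorithm for Problem 1 or 2 under Assumptions 1 and 2 evaluates some model at $c\eta^{-n/2}$ or more points, for all small $\eta$. This holds even if $\Sigma=I$ and each evaluation returns all derivatives.*

*Proof.* See Appendix E. ∎

Thus, under Assumptions 1 and 2, the deterministic complexity is $\eta^{-n/2}$ up to logarithms.

Theorem 3 uses models with large third derivatives. Since many learned models are much smoother, one might hope for a complete method of third or higher order. The next result excludes this in large dimension under the *strong exponential time hypothesis* (SETH) [22]. SETH asserts that, for each $\gamma>0$, there is a clause width for which satisfiability in $N$ variables cannot be decided in time $O(2^{(1-\gamma)N})$.

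**Theorem 4 (Lower bound for smoother models).** *Assume SETH. Fix $n\ge7$, $k\ge2$, and $\gamma>0$. There are $X,T,b,M$ such that no deterministic algorithm solves Problem 2 in time $O(\eta^{-(n-6)/2+\gamma})$ for all models satisfying Assumption 1 with $\Sigma=I$ and $\|\mu\|_{C^k}\le M$. If Assumption 2 is also imposed, the same holds for $n\ge9$ with $n-8$ in place of $n-6$.*

*Proof.* See Appendix F. ∎

## 6 Conclusion

For smooth models with nondegenerate ellipsoidal uncertainty, second-order margins extend from the verification of one Lyapunov function to a robustly complete stability analysis. When equilibria are excluded away from the target, the running time is optimal up to logarithms under second-derivative bounds. When equilibria are allowed, a gap of $1/2$ remains in the exponent.

The results concern the dependence on the slack in fixed dimension. The constants in our construction are large, and no claim about practical speed is made. The method analyzes a given controller and does not synthesize one.

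## Appendix A: Proof of Lemma 1

We use the following standard fact for smooth Lorentzian metrics [23]. In a normal neighborhood of $x$, a future-directed Lipschitz causal curve joins $x$ to $x'\ne x$ if and only if $\exp_x^{-1}(x')$ is future-directed and causal.

In a chart, the rescaled metric differs from $|dy|^2-\gamma_s(o)^2dt^2$ by $O(\delta)$ in $C^2$. Its Christoffel symbols are $O(\delta)$ in $C^1$, so the exponential maps are $O(\delta)$-close to translations in $C^1$. Hence the ball of radius $10^3$ lies in a normal neighborhood of each of its points. The relation $\prec_s$ is therefore decided by the nearly straight geodesic $\Gamma:[0,1]\to\mathbb R^m$ from $x$ to $x'$. This proves transitivity and independence of the chart.

The velocity of $\Gamma$ is $x'-x+O(\delta)$ in $C^1$ as a function of the endpoints. Let $\Omega_s(x,x')=\int_0^1g_s(\dot\Gamma,\dot\Gamma)$. The first variation formula gives

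$$\partial_{x'}\Omega_s=2g_s(\dot\Gamma(1),\cdot),\qquad\partial_x\Omega_s=-2g_s(\dot\Gamma(0),\cdot),\qquad\partial_s\Omega_s=\int_0^1\partial_sg_s(\dot\Gamma,\dot\Gamma). \tag{10}$$

Thus $\Omega_s$ is $O(\delta)$-close in $C^2$ to $|y'-y|^2-\gamma_s(o)^2(t'-t)^2$. Define $D_s$ as its simple root in $t$ near $t'-|y'-y|/\gamma_s(o)$. The implicit function theorem gives statement 2. At the root, $c\le\partial_t\Omega_s\le C$ and $\partial_s\Omega_s\le-c$, which gives statement 3.

Lines of constant $y$ are causal, so the set of $t$ with $(t,y)\prec_sx'$ is closed downwards. It contains $D_s$. It contains no slightly larger value, since $\Omega_s>0$ there. This proves statement 1. ∎

The geodesic equation has a Lipschitz right side, and shooting for it is a contraction. Euler's method, shooting, and bisection therefore compute $D_0$ and its geodesic within $\epsilon$ in time $\epsilon^{-1}\log^{O(1)}(1/\epsilon)$. We call this the *direct method*.

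## Appendix B: Proof of Lemma 2

There is a $0$-solution from $x$ in $K$ that is infinite or ends on $\partial X$ after length greater than $b$. Cut it into arcs on which $\delta^{-1}\int t_x\dot x$ lies between $4$ and $5$. In a nearby chart, each arc has increments $(\Delta t,\Delta y)$ with $3.99\le\Delta t\le5.01$ and $|\Delta y|\le5.1$.

If $|\Delta y|<1$, replace the arc by two segments through the point with increments $(\Delta t/2,\Delta y/2+1.2e)$, where $e$ is any spatial unit vector. Their spatial lengths lie in $[0.7,1.7]$, so both are causal. We obtain $x=x_0\prec_0x_1\prec_0\cdots$, and each step has $0<\Delta t\le5.1$ and $0.69\le|\Delta y|\le5.1$.

Consider an $x_i$ that is neither first nor last. Some unit vector has inner product of modulus at least $0.7$ with the spatial directions of both adjacent steps: take a bisector after a change of sign. On the causal geodesic from $x_{i-1}$ to $x_i$, take the point with parameter $0.999$. There is a screen $\Pi_i$ centered within $\kappa^2\delta$ of this point whose normal has inner products of modulus at least $0.59$ with both directions.

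The geodesic crosses the hyperplane of $\Pi_i$ transversally, at chart distance $O(\kappa^2)$ from its center. For small $\kappa$, the crossing point $z_i$ lies on the screen, has $|t_i|\le1$, and precedes $x_i$. Consequently, $z_i\prec_0x_i\prec_0z_{i+1}$. For a last point $x_i\in\partial X$, take $z_i=x_i$ and an exit piece containing it.

Each center is within chart distance $0.01$ of its $x_i$. Since $0.59|\Delta y|-0.02\ge(|\Delta y|+0.02)/4$, all link conditions hold. ∎

## Appendix C: Proof of Lemma 5

Put $H=\lambda^2h$. If $H>1$, each sample has only $\tilde O(1)$ cubes and both claims are immediate. Assume $H\le1$ and fix a link $\Pi\to\Pi'$.

**Step 1: The value and slope locate the successor.** Fix $q$. We claim that the points $q'$ for which $(\Phi,\partial_q\Phi)(q,q',t')$ lies in a given ball of radius $CH$ are covered by

- $O(1)$ balls of radius $H$, if $\Pi'$ is a screen and $t'$ is arbitrary;
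- $O(1/H)$ such balls, if $\Pi'$ is an exit piece and $t'=\varepsilon$.

For an exit piece, put $\nu'=\nu$. In the chart of $\Pi$, first consider $D=t'-|y'-y|$. Its gradient in $y$ along $\nu^\perp$ is the projection of $e=(y'-y)/|y'-y|$. On the convex set $|y'-y_0|\le0.01$, $|t'|\le100$, both $\nu\cdot e$ and $\nu'\cdot e$ have constant sign and modulus at least $1/5$.

Hence the projection determines $e$. Then $e$ and $\nu'\cdot y'$ determine $y'$, and $D$ determines $t'$. Each dependence is Lipschitz, so

$$x'\mapsto(D,\ \nabla_{\nu^\perp}D,\ \nu'\cdot y')$$

has a Lipschitz inverse. By Lemma 1, this remains true for $D_0$.

On a screen, the last component has Lipschitz constant $O(\delta)$ and can be omitted. On an exit piece, split its range into $O(1/H)$ intervals of length $H$. Finally, $(D,p)\mapsto(\varphi(D),\varphi'(D)p)$ is bi-Lipschitz on bounded sets. This proves the claim.

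**Step 2: A decreasing sequence has few tangent planes.** Let $W^1\ge W^2\ge\cdots$ be continuous functions on $Q$ whose total decrease is at most $V$. For a constant $B$, call $(q,\theta,p)$ *tight* if $|p|\le B$ and, for some $k$,

$$W^k(q)\le\theta+BH^2,\qquad W^k(\tilde q)\ge\theta+p\cdot(\tilde q-q)-B|\tilde q-q|^2-BH^2\quad(\tilde q\in Q). \tag{11}$$

We divide the tight triples into $O(H^{-d}(1+V/H^2))$ classes. Each class has diameter $O(H)$, and within a class $\theta$ varies by at most $H^2$ when $q$ is fixed.

Let $\zeta$ be a point of $H\mathbb Z^d$ nearest to $q+p/(4B)$, and put $E=\theta+2B|q-\zeta|^2$. Since $|p+4B(q-\zeta)|\le CH$, (11) gives

$$W^k(\tilde q)+2B|\tilde q-\zeta|^2\ge E+\tfrac B2|\tilde q-q|^2-CH^2. \tag{12}$$

At $\tilde q=q$, the left side is at most $E+BH^2$. Thus $E$ is within $CH^2$ of the minimum of the left side. For fixed $\zeta$, this minimum varies by at most $V$ as $k$ varies. Classify the triples by $(\zeta,\lfloor E/H^2\rfloor)$. The number of classes is as claimed.

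Take two triples in one class, with indices $k_1\le k_2$. Apply (12) for the second triple at $\tilde q=q_1$, and use $W^{k_2}\le W^{k_1}$:

$$E_2+\tfrac B2|q_1-q_2|^2-CH^2\le E_1+BH^2.$$

Hence $|q_1-q_2|\le CH$. The assertions about $p$ and $\theta$ follow from the definitions of $\zeta$ and $E$. In particular, each class involves $O((H/\tau)^m)$ samples.

**Step 3: Kept cubes give tight triples.** Suppose that the sample $(q,t)$ keeps a cube at resolution $h$ in round $k+1$. All listed vertices have been passed, so (9) gives $w^{k+1}(q)\le\theta+CH^2$. The kept cube has a vertex $q'$ for which

$$G(\tilde q):=\Phi(\tilde q,q',v^k(q'))$$

satisfies $G(q)\ge\theta-CH^2$. Moreover, $G\le w^{k+1}$ on $Q$. By (5), $(q,\theta,\nabla G(q))$ is tight for the sequence $w^k$, whose total decrease is bounded.

If $\Pi'$ is a screen, there are $O(H^{-m})$ classes. By Step 1, each class confines $q'$ to $O(1)$ balls of radius $H$, which meet $\tilde O(1)$ cubes of side $h$. Both claims follow.

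If $\Pi'$ is an exit piece, the triple is also tight for the constant sequence $W=\max_{q'\text{ grid}}\Phi(\cdot,q',\varepsilon)$, because $G\le W\le w^{k+1}$. Now $V=0$, so there are only $O(H^{-(m-2)})$ classes. This outweighs the additional factor $1/H$ in Step 1. ∎

## Appendix D: Proof of Lemma 6

**Step 1: Queries.** For an exit piece, the threshold is obtained from one value of $D_0$ in the chart of $\Pi$. For a screen $\Pi'$, it is the earliest arrival on the line $q'$ from the point $z_\Pi(q,\varphi^{-1}(\theta))$. After reversing time, this is a latest departure in the chart of $\Pi'$. It suffices to treat latest departures in one chart.

Write $y=(\xi,r)$, where $r$ is the coordinate along the normal of the screen. A *query* is $e=(\xi,r;t',\xi',r')$, with *length* $\Delta=r'-r>0$ and *slope* $|\xi'-\xi|/\Delta\le10$. Let $D(e)$ be the latest departure from the line $(\xi,r)$ to $x'=(t',\xi',r')$. It is defined at every length by applying Appendix A after rescaling by $\Delta$.

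After a reflection if needed, each request gives a query with $r=0$, length in $[0.09,7]$, and slope at most $5$. This query is a Lipschitz function of the request.

The null geodesic that realizes $D(e)$ can be parametrized by $r$. Its state $(t,\xi,d\xi/dr)$ solves a Lipschitz differential equation. Extend it to $r\in[0,8]$ and call it the *ray* of $e$. We measure distances between rays by the supremum norm of their states.

**Step 2: Four estimates.** Let $\hat D(e)$ be the root $t<t'$ near the flat value of

$$g_0\big(\tfrac{x+x'}2\big)(x'-x,x'-x)=0,\qquad x=(t,\xi,r).$$

Bisection computes it in time $\tilde O(1)$. We use the following estimates.

- **(a)** $|D-\hat D|\le C\Delta^3$ and $|\nabla^2(D-\hat D)|\le C\Delta$.
- **(b)** $0<\partial D/\partial t'\le1+C\Delta$.
- **(c)** Moving a query by $\epsilon\le c\Delta$ moves its ray by at most $C\epsilon/\Delta$.
- **(d)** Let $\bar r$ lie in the middle third of $[r,r']$, and let the ray cross $\bar r$ at $\xi^*$. Put $F(\bar\xi)=D(\xi,r;D(\bar\xi,\bar r;x'),\bar\xi,\bar r)$. For queries of slope at most $7$ and $|\bar\xi-\xi^*|\le c\Delta$,

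$$c|\bar\xi-\xi^*|^2/\Delta\le D(e)-F(\bar\xi)\le C|\bar\xi-\xi^*|^2/\Delta.$$

To prove them, rescale by $\Delta$. The metric becomes $g^0+\Delta g^1+O(\Delta^2)$ in $C^2$, with $g^0$ constant and $g^1$ linear in the position. For a constant metric, $\partial D/\partial t'=1$, which gives (b). Estimate (c) follows from the Lipschitz dependence of the end velocity on the rescaled endpoints and from Gronwall's inequality.

For (d), transitivity gives $F\le D(e)$, with equality at $\xi^*$. The rescaled $F$ is $O(\delta)$-close in $C^2$ to a constant minus two Euclidean distances. The latter function is uniformly strongly concave in $\bar\xi$ on the range considered.

For (a), the energy $\Omega$ of the affine metric $g^0+\sigma g^1$ is smooth in $(\sigma,x,x')$, with uniform bounds. By the first variation formula, its $\sigma$-derivative at zero is the integral of $g^1$ along the chord. This equals the midpoint value. The remainder $O(\Delta^2)$ in the metric changes the Christoffel symbols, and hence the end velocities, by $O(\Delta^2)$ in $C^1$. By (10), it changes $\Omega$ by $O(\Delta^2)$ in $C^2$.

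Thus $\Omega$ and the expression defining $\hat D$ are both $O(\Delta^2)$-close in $C^2$ to the same cubic polynomial. Their simple roots differ by $O(\Delta^2)$ in $C^2$. Scaling back gives (a).

**Step 3: The procedure.** Let $h_0$ be the largest power of two not exceeding $\lambda^{-3}$. Requests with $h>h_0$ are answered by the direct method in time $\tilde O(1)$. For $h\le h_0$, use the following two routines, where $C_1\ge16$ is a large constant.

*Eval$(h,e)$.* If $\Delta\le C_1h$, return $\hat D(e)$. Otherwise, return $\hat D(e)$ plus the multilinear interpolant at $e$ of $\mathrm{Solve}(h,\cdot)-\hat D$ on the lattice of interval $h$. Only vertices with nonzero weight are used.

*Solve$(h,e)$.* If this value has been stored, return it. Otherwise, proceed as follows.

1. Take the power of two in $(\Delta/8,\Delta/4]$, and let $\bar r$ be its multiple nearest to $(r+r')/2$.
2. Use the rescaled direct method to find $\bar\xi$ within $\Delta h_0$ of $\xi^*$.
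3. For $h'=h_0,h_0/2,\dots,h$, evaluate $F$, with both occurrences of $D$ replaced by $\mathrm{Eval}(h',\cdot)$, at all points of $\Delta h'\mathbb Z^d$ within $\lambda\Delta h'$ of $\bar\xi$. Replace $\bar\xi$ by a maximizer.
4. Store and return the last maximum.

Apart from the creation of other stored values, each stored value and each request costs $\tilde O(1)$. Along a chain of nested Eval calls, resolutions never become finer and lengths shrink by a factor of at most $2/3$. The depth is therefore $O(\lambda)$.

**Step 4: Accuracy and displacement.** We prove together, by induction in the order of execution, that all slopes are at most $7$ and that

$$|\mathrm{Eval}(h,e)-D(e)|\le C\lambda\Delta h^2. \tag{13}$$

If (13) holds for the calls in the search at resolution $h'$, then (d) places the maximizer within $C\sqrt\lambda\,\Delta h'\le\lambda\Delta h'/4$ of $\xi^*$. Consequently, every search contains the lattice point nearest to $\xi^*$, and all its points lie within $C\lambda\Delta h'$ of $\xi^*$.

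Let $\beta$ denote the error of a call divided by $\Delta h^2$. In the base case, (a) gives $\beta\le C$. Maximization and interpolation with nonnegative weights do not enlarge errors in their inputs. Their own errors are $O(\Delta h^2)$, by (d) and (a). Rounding changes the length by at most $2h$. With (b), we obtain

$$\beta\le C+(1+C\Delta)(1+2h/\Delta)\max\beta_{\rm child},$$

where the maximum is over children of the same resolution. The sums of $\Delta$ and of $h/\Delta$ over the non-base calls of a chain are bounded. Unrolling the inequality gives $\beta\le C\lambda$, which is (13).

By (c), the ray of a child of resolution $h'$ is within $C(h/\Delta+\lambda h')$ of the ray of its parent. Summing along a chain bounds the total displacement by $C/C_1+C\lambda^2h_0$. For large $C_1$ and small $\tau$, this keeps all slopes below $7$ and closes the induction. The same sum shows that the ray of a stored query of resolution $h$ and length $\Delta$ is within

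$$H:=C\lambda^2h/\Delta \tag{14}$$

of the ray of the original request. Adding $\lambda^2h^2/2$ to the computed threshold gives (8).

**Step 5: Number of stored values.** Fix $h$ and a dyadic $\Delta$, and count stored queries with length in $[\Delta,2\Delta)$. Their original requests have resolution at most $h\le H$. By hypothesis, these requests lie in $\tilde O(H^{-m})$ balls of radius $H$. This also holds if $H>1$, because $H=\tilde O(1)$.

For one such ball, all the rays are within $CH$ of a fixed ray. The coordinate $r$ is a multiple of $\Delta/8$. The coordinate $r'$ is either such a multiple or a multiple of $h$ within $CH$ of a fixed value. The numbers of choices are therefore as follows.

- The pair $(r,r')$ has $O(1/\Delta+H/h)=\tilde O(1/\Delta)$ choices.
- Given this pair, $(t',\xi')$ has $O((H/h)^{m-1})=\tilde O(\Delta^{-(m-1)})$ choices.
- Given these, $\xi$ is known within $C\Delta H$, because the slope of the ray is known within $CH$. It has $\tilde O(1)$ choices.

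The total is $\tilde O((H\Delta)^{-m})=\tilde O(h^{-m})$. Summing over dyadic $h\ge\tau$ and $\Delta$ proves the lemma. ∎

## Appendix E: Proof of Theorem 3

Fix a smooth odd nondecreasing function $\psi$ that vanishes on $[-2,2]$ and equals $3$ on $[3,\infty)$. Use polar coordinates $(\rho,\vartheta)$ in the first two variables, and write $\xi\in\mathbb R^{n-2}$ for the others. Set

$$X=\{\rho<5\}\times(-4,4)^{n-2},\qquad T=\{\rho<1\},\qquad b=\tfrac12,\qquad\Sigma=I,$$

$$\mu=3e_\vartheta-(1+2\eta)e_\rho-\sum_i\psi(\xi_i)e_{\xi_i}.$$

Both assumptions hold. Every $\eta$-solution has $\dot\rho\le-\eta$ and cannot leave through the $\xi$-coordinates. Hence $A_\eta(T^-)=X$. Let $x_0$ have $\rho=4$ and $\xi=0$.

Divide $[2,3]\times S^1\times[-1,1]^{n-2}$ into $N^n$ equal coordinate boxes, where $N=\lfloor\eta^{-1/2}\rfloor$. Suppose that the algorithm evaluates this model at fewer than $N^n/2$ points. Then, in some ring of $N$ boxes around $S^1$, at least half contain no evaluation point in their interiors.

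In each of these boxes, place a rescaled smooth bump with values in $[0,1]$ that equals $1$ on the middle half in every coordinate. Take the bumps to be products of functions of one variable, and let $\chi$ be their sum. Near the central circle of the ring, $\chi$ depends only on $\vartheta$ and has mean $\bar\chi\ge1/4$.

Add $2\eta(\chi/\bar\chi)e_\rho$ to $\mu$. The $C^2$ norm changes by $O(\eta N^2)=O(1)$, and no evaluation changes. With the disturbance $e_\rho$, the new model satisfies

$$\frac{d\log\rho}{d\vartheta}=\frac{2\eta}3\Big(\frac\chi{\bar\chi}-1\Big).$$

A solution starting on the central circle moves radially by $O(\eta)=o(1/N)$, and it closes after one turn.

This periodic solution can be reached from $x_0$. First move $\xi$ at constant velocity to the center of the ring during a time $8n$, using the rest of the unit disturbance in the direction $e_\rho$. This lowers $\rho$ by at most $1/8+16n\eta$. Then use zero disturbance until the periodic orbit is crossed. Therefore $x_0\notin A_0(T)$ for the new model.

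An algorithm for Problem 2 accepts $x_0$ for both models, which is an error. An algorithm for Problem 1 returns the same $Z$ for both, and correctness for the first model forces $Z\cap(X\setminus T)=\emptyset$. Since $x_0$ is farther than $b$ from $T\cup\partial X$, we have $x_0\in\hat A(Z)$ for the new model, which is again an error. ∎

## Appendix F: Proof of Theorem 4

**Encoding.** Put $\ell=n-6$; we may assume $\gamma<\ell/2$. Fix a large integer $\beta$ and put $B=2^{\beta+1}$. The intervals $I_j=[2j/B,(2j+1)/B]$, for $0\le j<2^\beta$, encode digits of $\beta$ bits. The map $G(a)=\sin(2\pi Ba)$ sends each of them onto $[-1,1]$. Define the $i$th digit of $a$ as the index of the interval nearest to $G^{i-1}(a)$. Every finite digit string is realized by an orbit that lies in the corresponding intervals.

Take a formula of fixed clause width, padded to $N=\ell\beta J$ variables, and set

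$$\eta=(4\pi B)^{-2J}.$$

The state consists of a progress coordinate $Y$, memory coordinates $a_1,\dots,a_\ell$, registers $R_1,R_2,R_3$, and a planar clock $(\rho,\vartheta)$. Fix a smooth surjection $\sigma:\mathbb R\to[-1,1]$ that is constant on each side of $[-1,1]$. The first $J$ digits of the numbers $\sigma(a_i)$ encode an assignment.

Let $X$ be given by $|Y|<2$, $|a_i|<4$, $|R_i|<4$, and $|\rho-5|<4$. Put $T=\{Y>1\}$ and $b=1/2$. Each of $a_i$, $R_i$, and $\rho-5$ has the restoring drift $-\psi$ of Appendix E. Start with these coordinates and $Y$ at zero. Solutions can then leave $X$ only through $Y$.

**Program.** For each clause, perform the following instructions.

1. Set $R_3\leftarrow0$.
2. For each literal, stored in digit $j$ of memory $i$, set $R_1\leftarrow\sigma(a_i)$. Repeat $R_2\leftarrow G(R_1)$ and $R_1\leftarrow R_2$ a total of $j-1$ times. Then set $R_3\leftarrow1$ if $R_1$ indicates that the literal is true.
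3. Charge a penalty if $R_3$ is small.

There are $L=\operatorname{poly}(N)$ instructions, and we may assume $L\ge N$. Divide the clock circle into $L$ equal arcs. Each has a smooth bump $\chi$ that is supported in its middle three quarters and equals $1$ on its middle half. The nominal clock spends time $P=3L^{k+1}\ln(1/\eta)$ in each arc.

An instruction $R\leftarrow f$ contributes the drift $L^{-k-1}\chi\,g\,(f-R)$, with $g=1$ for unconditional instructions. For a literal, $g=g(R_1)$ is a smooth gate with values in $[0,1]$. It equals $1$ within $1/(8B)$ of the intervals that make the literal true, and vanishes at distance $1/(4B)$ or more from them.

The drift of $Y$ is $1$, plus $\sqrt\eta\,\chi\,g_*(R_3)$ during a penalty instruction. Here $g_*\ge0$ is smooth, equals $1$ below $1/4$, and vanishes above $3/4$. For large $N$, the $C^k$ norm of the model is bounded by a constant, and an evaluation takes time $\operatorname{poly}(N)$.

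**Robust execution.** Write the disturbance as $(1+s)(\omega_Y,\omega_\perp)$, with $|\omega|\le1$ and $s\le\eta$. Consider a time window of length $W=3LP$. Since $|\omega_\perp|^2\le2(1+\omega_Y)$,

$$\int(1+\omega_Y)\le2\eta W\quad\Longrightarrow\quad\int|\omega_\perp|\le2W\sqrt\eta. \tag{15}$$

In this case, the clock error is exponentially small in $N$. The window contains a full pass of the program, in the correct order, and each bump equals $1$ for a time at least $P/3$.

Each assignment with gate $1$ contracts its initial error by a factor at most $\eta$. The numbers $\sigma(a_i)$, and assigned registers not being written, change only through the disturbance. At most $J$ applications of $G$ occur in one reading. Every reading error is therefore at most

$$\operatorname{poly}(N)\sqrt\eta\,(2\pi B)^J=\operatorname{poly}(N)\,2^{-J}=o(1).$$

**The two cases.** Suppose that the formula is unsatisfiable. Along every $\eta$-solution, $\dot Y$ is at least $(1+\omega_Y)-\eta$ plus the penalty. If the hypothesis of (15) fails, $Y$ gains at least $\eta W$ in the window.

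If it holds, the assignment stored at the start of the window violates some clause. All gates of that clause vanish, so the penalty is at least $\sqrt\eta P/3\ge2\eta W$. Again $Y$ gains at least $\eta W$. Within a window it drops by at most $\eta W=o(1)$. Hence the initial state belongs to $A_\eta(T^-)$.

Suppose that the formula is satisfiable. During a time $8\ell$, move the memory to an encoding of a satisfying assignment, using the rest of the disturbance against $Y$. This raises $Y$ by at most $1/8+o(1)$. Afterwards take $\omega_Y=-1$. The remaining partial pass costs $o(1)$, and all later penalties vanish. This $0$-solution stays in $X\setminus T$ forever.

An algorithm with the stated running time would thus decide satisfiability in time

$$\operatorname{poly}(N)\,\eta^{-\ell/2+\gamma}\le\operatorname{poly}(N)\,2^{N(1+5/\beta)(1-2\gamma/\ell)}.$$

For large $\beta$, chosen independently of the clause width, this contradicts SETH. To obtain Assumption 2, append an independent annulus $|\rho'-5|<4$ with drift $3e_{\vartheta'}-\psi(\rho'-5)e_{\rho'}$. ∎
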